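# A Sharp Limit for Per-Flow Value Function Approximation in a Weakly Coupled Interference Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how close to optimal a controller based on per-flow value functions can be in a two-pair interference network. The channels do not fade, and one link interferes with the other through a gain $L\le 1/10$. One link carries randomly arriving files. The other carries a stream whose i.i.d. arrivals are bounded and have a bounded density. The objective is the average backlog plus the average power. For all sufficiently small epoch durations $\tau$, we prove that the smallest optimality gap of a per-flow policy is $\Theta(\min\{L^2,\sqrt{L\tau}\})$. The lower bound allows arbitrary per-flow functions, and it covers interference pricing and MaxWeight with arbitrary per-queue weights. In contrast, a policy that exchanges no messages between the links has gap $O(L^2\tau^{2/3})$. In this network, coordination through per-flow functions is therefore worse than no coordination, by a factor that diverges as $\tau\to0$. If the controller may switch among $n$ sets of per-flow functions and $n^3\tau$ is small, the lower bound persists with $L/n$ in place of $L$.

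## I. Introduction

Delay-aware power control is a Markov decision process whose state space grows exponentially with the number of links. A common remedy replaces the relative value function by a sum of *per-flow value functions*, each depending on one queue. Every epoch then presents a static utility maximization problem, which the links can solve by exchanging interference prices [2]. Zhang, Cui, Lau and Liu [1] develop this approach for weakly coupled systems. They obtain the per-flow functions from a fluid model, expand the approximation error in the coupling, and assess the resulting policy by simulation. Per-flow functions can also be learned [3]. We ask how much could be gained by choosing these functions in the best possible way.

Existing results do not answer this question. Error bounds for fluid value functions of a single queue are given in [4], and cross terms are added to the per-flow approximation in [5]. The accuracy of decomposition bounds for weakly coupled dynamic programs is studied in [6]. Chen and Peng [7] characterize when the value of a given policy decomposes additively, and they bound the decomposition error. For queues, the drift-plus-penalty rule attains excess power $\gamma$ with delay $O(1/\gamma)$ [9]. The optimal delay is of order $\gamma^{-1/2}$ up to logarithms [8], [10]. A finite-time lower bound for the standard MaxWeight rule appears in [11]. We know of no earlier lower bound on the average cost that holds for every choice of per-flow functions at arbitrarily weak coupling.

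In this paper, we find the exact order of the best per-flow gap in a two-pair network without fading, with files on link 1 and a stream on link 2. We also show that a message-free policy does polynomially better when the epoch is short.

The reason is as follows. While a file drains, the interference price charged to link 2 moves through a range of order $L$. The stream should keep a nearly constant rate during this time. A per-flow controller achieves that only if the stream's weight follows the price. Since the weight depends only on the stream's backlog, the backlog has to move in order to record the price. A rate target has no such need. This is a dynamic counterpart of Weitzman's comparison of prices and quantities [12].

Two difficulties arise in the proof.

- **Challenges due to the Unknown Optimum:** The gaps are much smaller than the optimal cost, which has no closed form. We construct a dual certificate from two single-queue problems. It determines the optimal cost to within $O(L^2\tau^{2/3})$.
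- **Challenges due to Arbitrary Per-Flow Functions:** The functions may be nonconvex or discontinuous, and they may be tuned to $L$ and $\tau$. We use a packing argument that needs no regularity. Distinct price levels require disjoint sets of backlog values, and random arrivals force each set to have large measure.

## II. System Model and Problem Formulation

### A. Two-Pair Interference Network

The direct gains and the noise powers equal one. Transmitter 2 reaches receiver 1 with gain $L\in(0,1/10]$, and transmitter 1 does not reach receiver 2. With powers $p_1,p_2\ge0$, the rates are
$$r_1=\log\Big(1+\frac{p_1}{1+Lp_2}\Big),\qquad r_2=\log(1+p_2).\tag{1}$$
The queues start empty and evolve in epochs of duration $\tau$:
$$Q_k(t+1)=Q_k(t)-r_k(t)\tau+A_k(t)\tau,\qquad r_k(t)\tau\le Q_k(t).\tag{2}$$
The per-stage cost is $Q_1+Q_2+p_1+p_2$. This is the network of [1, Sec. II-C] with two pairs, constant channels, unit weights and real-valued queues.

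**Assumption 1 (Files and a Stream).** The sequences $A_1(t)$ and $A_2(t)$ are i.i.d. and mutually independent, and the arrivals of epoch $t$ are observed after its action. We have $A_1=1/\tau$ with probability $\tau$, and $A_1=0$ otherwise. The variable $A_2$ has a fixed law on $[0,2]$ with mean one and a bounded density.

Thus flow 1 consists of unit-size files arriving at unit rate, as in a discretized Poisson process.

Write $X_k=Q_k/\tau$, $Y_k=X_k-r_k$ and $g(r)=e^r-1$. We take the rates as the actions. The total power is then
$$G(r)=g(r_1)+g(r_2)+Lg(r_1)g(r_2)=(1-L)(e^{r_1}+e^{r_2})+Le^{r_1+r_2}+L-2,\tag{3}$$
which is strictly convex.

Throughout, $c,C,c_1,\tau_0$ are positive constants that depend only on the law of $A_2$. The values of $c$ and $C$ may change between occurrences. All statements assume Assumption 1, $L\le1/10$ and $\tau\le\tau_0$, where $\tau_0\le1/30$ is sufficiently small.

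### B. Control Policies and Problem Formulation

A policy $\Omega$ is any causal, possibly randomized, Borel rule for choosing $0\le r_k\le X_k$.

**Definition 1 (Per-Flow Policy).** A per-flow policy is of one of the following two types.

- *Exact type.* There are Borel functions $h_1,h_2$ with $H_k(y)=\mathbb E\,h_k(y+A_k)$ finite. In every epoch, $r$ is a global minimizer of
$$G(r)+H_1(X_1-r_1)+H_2(X_2-r_2).\tag{4}$$
- *Weighted type.* There is a Borel function $w$ such that, whenever $r_1<X_1$ and $0<r_2<X_2$,
$$e^{r_2}\big(1+Lg(r_1)\big)=w(X_2).\tag{5}$$

An *$n$-mode per-flow policy* has a list of $n$ pairs $(h_1,h_2)$, or a list of $n$ functions $w$. In each epoch it selects one entry by an arbitrary causal rule, which may use both queues.

**Remark 1 (Scope of Definition 1).** The exact type minimizes the Bellman equation with $h_1+h_2$ in place of the relative value function. The weighted type contains every rule that selects a KKT point of $\max_r\sum_k w_k(X_k)r_k-G(r)$. This includes MaxWeight with arbitrary weight functions.

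The weighted type also contains every fixed point of the pricing iteration [1, Algorithm 3], whatever per-flow functions are used. Indeed, when link 1 is not limited by its backlog, its message at a fixed point equals its SINR $g(r_1)$. The water-filling update of link 2 is then (5).

**Definition 2 (Message-Free Policy).** A policy is message-free if $r_k(t)$ is a function of $X_k(t)$ alone.

Such a policy uses $p_2=g(r_2)$ and $p_1=g(r_1)(1+Lp_2)$. As in SINR-target power control [13], each transmitter needs only its own queue and the interference level at its own receiver.

**Problem 1 (Average Cost Problem).** Minimize
$$\theta(\Omega)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[\tau X_1(t)+\tau X_2(t)+G(r(t))\big].\tag{6}$$

We write $\operatorname{gap}(\Omega)=\theta(\Omega)-\inf_{\Omega'}\theta(\Omega')$, where the infimum is over all policies. The mean stream delay in epochs is $D(\Omega)=\limsup_T T^{-1}\sum_{t<T}\mathbb EX_2(t)$.

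## III. Optimality Gaps of Message-Free and Per-Flow Policies

In this section, we first solve two decoupled problems and obtain the message-free policy. We then prove the lower bound for per-flow policies and show that it is attained.

### A. Decoupled Base System and the Message-Free Policy

Set
$$b=1-L+Le,\qquad a=\tau/b,\qquad B(r,r')=e^r-e^{r'}-e^{r'}(r-r').$$
Note that $B(r,r')\ge(r-r')^2/2$ for $r,r'\ge0$. The following lemma solves the problem of an isolated link with per-stage cost $ax+g(r)$.

**Lemma 1 (Decoupled Base System).** For $k=1,2$ there are nonnegative nondecreasing functions $\rho_k,y_k$ with $\rho_k(x)+y_k(x)=x$ such that, with $u_k=e^{\rho_k}$, the following hold.

1. The function $\mu_k(x)=a+\mathbb Eu_k(y_k(x)+A_k)-u_k(x)$ satisfies $\mu_k\ge0$ and $\mu_ky_k=0$.
2. We have $ax\le\rho_k(x)u_k(x)$, and $u_k(x)\le e^{1+m}+ax/m$ for every $m\ge1$.
3. We have $y_k(x')-y_k(x)\ge(x'-x)/2$ for $x'\ge x\ge3$.
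4. Let $V_k(x)=\int_0^x(a+u_k)$, $\theta_k=\mathbb EV_k(A_k)$ and
$$\ell_k(x,r)=ax+g(r)+\mathbb EV_k(x-r+A_k)-V_k(x)-\theta_k.\tag{7}$$
Then $\ell_k(x,\rho_k(x))=0$, and $\ell_k(x,r)\ge B(r,\rho_k(x))$ for $0\le r\le x$.

*Proof:* See Appendix A. ∎

Let $\Omega^\circ$ be the message-free policy $r_k=\rho_k(X_k)$. We compare any policy $\Omega$ of finite cost with $\Omega^\circ$ on the same arrivals. Quantities under $\Omega^\circ$ carry a star, for example $u_k^*(t)=u_k(X_k^*(t))$. Put
$$v_k=r_k-r_k^*,\qquad d_k=Y_k-Y_k^*,\qquad d_k^-=\max\{-d_k,0\}.$$

For a process $Z$, let $\langle Z\rangle=\lim T^{-1}\sum_{t<T}\mathbb EZ(t)$. The limit is taken along one sequence of horizons that attains the upper limit in (6). We pass to a subsequence on which the finitely many bounded averages used below all converge. Define
$$\Lambda_k=\langle\ell_k(X_k,r_k)\rangle\ge0,\qquad\Lambda=\Lambda_1+\Lambda_2.\tag{8}$$

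**Lemma 2 (Cost Comparison).** Every policy of finite cost satisfies
$$\langle v_1^2+v_2^2\rangle\le2\Lambda,\qquad\langle(r_2-\rho_2(X_2))^2\rangle\le2\Lambda,\qquad\tau\langle d_1^-\rangle\le C\sqrt\Lambda,\tag{9}$$
$$\tau\langle X_2\rangle+\langle(r_2-1)^2\rangle\le C(\Lambda+\tau^{2/3}),\tag{10}$$
$$\theta(\Omega)-\theta(\Omega^\circ)\ge\Lambda/2-CL^2\tau^{2/3}.\tag{11}$$

*Proof:* See Appendix B. ∎

**Theorem 1 (Gap of the Message-Free Policy).** We have $\operatorname{gap}(\Omega^\circ)\le CL^2\tau^{2/3}$ and $D(\Omega^\circ)\le C\tau^{-1/3}$.

*Proof:* The first bound is (11) with $\Lambda\ge0$. The second is (10) applied to $\Omega^\circ$, for which $\Lambda=0$. ∎

### B. Lower Bound for All Per-Flow Value Functions

By (11), a nearly optimal policy has small $\Lambda$. The next lemma shows that a per-flow policy can have small $\Lambda$ only by holding a large stream backlog.

**Lemma 3 (Packing Bound).** Suppose an $n$-mode per-flow policy has finite cost and $\Lambda\le\delta$, where $L^2\tau^{2/3}\le\delta\le c_1L^2$. Then
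$$\langle X_2\rangle\ge\frac{cL}{n\sqrt{\delta(\delta+\tau^{2/3})}}.\tag{12}$$

*Proof:* See Appendix C. ∎

**Theorem 2 (Lower Bound).** If $n^3\tau\le\tau_0$, then every $n$-mode per-flow policy satisfies
$$\operatorname{gap}(\Omega)\ge c\,\min\Big\{\frac{L^2}{n^2},\sqrt{\frac{L\tau}{n}}\Big\}.\tag{13}$$

*Proof:* See Appendix D. ∎

### C. Tightness and the Value of Price Messages

**Theorem 3 (Achievability).** There is a per-flow policy of exact type, with $n=1$ and convex $h_1,h_2$, such that $\operatorname{gap}(\Omega)\le C\min\{L^2,\sqrt{L\tau}\}$.

*Proof:* See Appendix E. ∎

**Corollary 1 (Comparison with Message-Free Control).** Let $\Omega$ be a per-flow policy with $n=1$.

1. We have $\operatorname{gap}(\Omega)\ge c\min\{\tau^{-2/3},L^{-3/2}\tau^{-1/6}\}\operatorname{gap}(\Omega^\circ)$.
2. If $\operatorname{gap}(\Omega)\le\gamma$, where $\tau^{2/3}\le\gamma\le cL^2$, then $D(\Omega)\ge cL/\gamma$.

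*Proof:* See Appendix D. ∎

**Remark 2 (Interpretation of Theorems 1–3).** When $\tau=L^3\le\tau_0$, the best per-flow policy loses order $L^2$, while $\Omega^\circ$ loses $O(L^4)$.

For fixed $L$ and $\tau\to0$, the best per-flow gap is of order $\tau^{1/2}$. Any per-flow policy attaining this order delays the stream by at least order $\tau^{-1/2}$ epochs. The message-free policy has gap $O(\tau^{2/3})$ and delay $O(\tau^{-1/3})$.

Theorem 2 also limits state aggregation. A controller that selects per-flow functions according to one of $n$ regions of the state space needs $n\ge c\tau^{-1/3}$ to match $\Omega^\circ$.

## IV. Summary

In this paper, we showed that the best per-flow gap in the network of Section II is $\Theta(\min\{L^2,\sqrt{L\tau}\})$ for small $\tau$, and that message-free control is polynomially better. The loss comes from the per-flow architecture, so neither a finer fluid model nor learning the per-flow functions can remove it.

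The example relies on flows with different time scales and does not treat fading. The constants are not optimized. The lower bound does not cover cross terms such as those in [5], or weights with unrestricted extra memory such as the virtual queues of [10].

## Appendix A: Proof of Lemma 1

We drop the index $k$ and iterate the Euler equation, a standard device [14].

Let $u=e^\rho$, where $\rho$ is nondecreasing and 1-Lipschitz with $\rho(0)=0$. The function $\Psi(y)=\log(a+\mathbb Eu(y+A))$ is positive, nondecreasing and 1-Lipschitz. Define $(\mathcal Tu)(x)=e^r$, where $r\in[0,x]$ is the unique solution of
$$r=\min\{x,\Psi(x-r)\}.$$
Both $r$ and $x-r$ are nondecreasing in $x$, so $\mathcal Tu$ is in the same class as $u$. Moreover, $\mathcal T$ preserves order.

The map also preserves the bound $u(x)\le\bar u(x):=e^{1+m}+ax/m$. Indeed, $e^r>\bar u(x)$ would give $r>1+m$, and then
$$e^r\le a+\bar u(x)+a(1-r)/m<\bar u(x).$$
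The iterates starting from $u\equiv1$ therefore increase to a fixed point, locally uniformly. This proves part 1 and the upper bound in part 2.

If $y(x)>0$, part 1 gives
$$u(x)\ge a+u(y(x)).\tag{14}$$
Since $u\ge1$, repeated application of $y$ takes $x>0$ to zero in some finite number $j$ of steps. Then $u(x)\ge1+(j-1)a\ge ja$ and $x\le j\rho(x)$. This proves $ax\le\rho(x)u(x)$.

For $x\ge3$ we have $\rho(x)\le\log(e^2+x)<x$. Hence $x=y(x)+\Psi(y(x))$, and part 3 follows because $\Psi$ is 1-Lipschitz.

The function $U(y)=\mathbb EV(y+A)$ is convex, and $U'(y(x))=u(x)+\mu(x)$. The locally Lipschitz function $x\mapsto\ell(x,\rho(x))$ vanishes at zero. Its derivative is $\mu y'$, which is zero almost everywhere because $\mu y=0$. Thus the function vanishes identically. Finally, convexity of $U$ gives
$$\ell(x,r)\ge B(r,\rho(x))+\mu(x)(\rho(x)-r)=B(r,\rho(x))+\mu(x)(x-r)\ge B(r,\rho(x)).$$

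## Appendix B: Proof of Lemma 2

We use a version of Kingman's bound.

**Lemma 4 (Tail Bound).** Let $(S,A,R)$ be $(Y_k,A_k,r_k)$, or the sum of these triples over $k$. Suppose $R(t)\ge\mathbb EA+1$ whenever $\tau S(t)>K$. Then $\Pr[\tau S(t)>K+z]\le e^{-z/6}$ for all $t$ and $z\ge0$.

*Proof:* We have $S(t)\le\max\{K/\tau,\ S(t-1)+A(t-1)-\mathbb EA-1\}$. Hence $S(t)-K/\tau$ is bounded by the maximum of a random walk with increments $A-\mathbb EA-1$. Since $A\le3/\tau$ and $\mathbb EA\le2$,
$$\mathbb Ee^{\tau A/6}\le1+\tau\mathbb EA/6+\tau^2\mathbb EA^2/36\le e^{\tau(\mathbb EA+1)/6}.$$
The maximal inequality for nonnegative supermartingales finishes the proof. ∎

*1) Telescoping.* A queue rises by at most $2/\tau$ per epoch, so $\sum_{t\le T}X_k(t)\ge\tau X_k(T)^2/4$. Finite cost therefore implies $\mathbb EX_k(T)^2=O(T)$. Lemma 1(2) gives $V_k(x)=o(x^2)$, so $\mathbb EV_k(X_k(T))=o(T)$. Summing (2) and (7) yields
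$$\langle r_k\rangle=1,\qquad\langle aX_k+g(r_k)\rangle=\theta_k+\Lambda_k.\tag{15}$$

*2) The reference policy.* By Lemma 1(2), $\rho_k(x)\ge2$ when $ax\ge2e^2$. Lemma 4 then shows that each moment of $\tau X_k^*(t)$ and of $u_k^*(t)$ is bounded uniformly in $t,L,\tau$. Since $A_2\le2$, we also have $aX_2^*\le2e^2+2a$, and so $u_2^*\le C$.

The two reference queues are independent. Each starts empty and has a monotone update, so it is stochastically increasing in $t$. Their expected costs and backlogs therefore converge monotonically.

Lemma 1(2) gives $\theta_1=\tau V_1(1/\tau)\le a+e^2+1/(2b)$. With (15) and Jensen's inequality for $g(r_2^*)$, we obtain
$$\tau\mathbb EX_1^*(t)\le b\theta_1\le10,\qquad\theta(\Omega^\circ)\ge b\theta_1+g(1).\tag{16}$$
Also, $\mu_1(x)>0$ forces $y_1(x)=0$, so
$$\mu_1\le a+\tau\big(u_1(1/\tau)-1\big)\le Ca.\tag{17}$$

*3) Proof of (10).* We bound $\theta_2$ with a test policy that attains the cube-root balance familiar from [8], [16].

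For $0\le\varepsilon\le1$, serve queue 2 at rate $r=(1+\varepsilon)x/(x+4)$. Put $s=1/(x+4)$ and $\Delta=A_2-r$. Then
$$\mathbb E\Delta=4(1+\varepsilon)s-\varepsilon,\qquad\mathbb E\Delta^2\le2,\qquad s\Delta\ge-1/2.$$
Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we obtain
$$\mathbb E\,\frac{(x+\Delta)^2-x^2}{2}\le5+4\varepsilon-\varepsilon x,\qquad\mathbb E\log\frac{x+\Delta+4}{x+4}\ge2s^2-\varepsilon s.\tag{18}$$

Take $\varepsilon=\tau^{1/3}$. Averaging (18) gives $\langle x\rangle\le9/\varepsilon$ and $2\langle s^2\rangle\le\varepsilon\langle s\rangle$. The latter implies $\langle s^2\rangle\le\varepsilon^2/4$. Hence $\langle g(r)\rangle-g(1)=\langle B(r,1)\rangle\le C\varepsilon^2$, and (15) gives $\theta_2\le g(1)+C\tau^{2/3}$.

For an arbitrary policy, (15) now reads
$$a\langle X_2\rangle+\langle B(r_2,1)\rangle=\theta_2-g(1)+\Lambda_2,$$
which proves (10).

Let $\zeta=u_2^*-e$. Apply (10) to $\Omega^\circ$, and use $u_2^*\le C$ and independence. This gives
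$$\langle\zeta^2\rangle+\langle(u_1^*\zeta)^2\rangle\le C\tau^{2/3}.\tag{19}$$

*4) Proof of (9).* We have $v_k(t)=d_k(t-1)-d_k(t)$, where $d_k(-1)=0$. Given the history through the action at time $t$, the conditional mean of $u_k^*(t+1)-u_k^*(t)$ is $\mu_k^*(t)-a$. For $Z=d_j$ or $Z=d_j^-$, summation by parts gives
$$\big\langle u_k^*(t)\,[Z(t-1)-Z(t)]\big\rangle=\langle(\mu_k^*-a)Z\rangle,\qquad\langle Z(t-1)-Z(t)\rangle=0.\tag{20}$$
The boundary terms are $O(\sqrt T)$ by steps 1 and 2.

Write $B_k=B(r_k,r_k^*)$. By (15) and (20),
$$\Lambda_k=\langle ad_k+u_k^*v_k+B_k\rangle=\langle\mu_k^*d_k+B_k\rangle.\tag{21}$$
Since $\mu_k^*Y_k^*=0$, we have $\mu_k^*d_k\ge0$ and $\mu_k^*d_k^-=0$. The first bound in (9) follows from (21), and the second follows from Lemma 1(4).

Taking $Z=d_k^-$ in (20) gives $a\langle d_k^-\rangle\le\langle|u_k^*-e|\,|v_k|\rangle$. By Cauchy–Schwarz and (19),
$$a\langle d_1^-\rangle\le C\sqrt\Lambda,\qquad a\langle d_2^-\rangle\le C\tau^{1/3}\sqrt\Lambda.\tag{22}$$
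This completes (9).

*5) Proof of (11).* In (3), bound $e^{r_1+r_2}$ below by its tangent at $r^*$ and substitute $u_2^*=e+\zeta$. This gives
$$G(r)-G(r^*)\ge bu_1^*v_1+(1-L)u_2^*v_2+Le\,u_1^*v_2+(1-L)(B_1+B_2)+Lu_1^*\zeta(v_1+v_2).$$
Take averages, apply (20), and add the backlog difference $\tau\langle d_1+d_2\rangle$. Because $\tau=ab=a(1-L+Le)$, all terms of the form $a\langle d_k\rangle$ cancel. Using (21), we obtain
$$\theta(\Omega)-\theta(\Omega^\circ)\ge(1-L)\Lambda+Le\langle\mu_1^*d_2\rangle+L\langle u_1^*\zeta(v_1+v_2)\rangle.$$
The second term is at least $-CL\tau^{1/3}\sqrt\Lambda$ by (17) and (22). The third satisfies the same bound by (9) and (19). Young's inequality now gives (11).

## Appendix C: Proof of Lemma 3

We first show that a process driven by the stream's arrivals cannot stay in a small set at low cost. The argument is a discrete form of Tanaka's local time formula.

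**Lemma 5 (Occupation Bound).** Let $Z(t+1)=Z(t)-f(t)+A_2(t)-1$. Suppose $Z$ and $f$ are integrable, and $A_2(t)$ is independent of their values up to time $t$. For every finite interval $I$ of epochs and every Lebesgue measurable $S\subset\mathbb R$,
$$\sum_{t\in I}\Pr[Z(t)\in S]\le1+C|S|\Big(\sqrt{|I|}+\sum_{t\in I}\mathbb E|f(t)|\Big).$$

*Proof:* Fix $x$. Choose a convex $\varphi$ with $\varphi''=\mathbf 1_{[x-2,x+2]}$ and $|\varphi'|\le2$. Put $W=Z-f$ and $\nu=\operatorname{Var}A_2\in(0,1]$. Then
$$\mathbb E\varphi(Z(t+1))-\mathbb E\varphi(Z(t))\ge\tfrac\nu2\Pr[|W(t)-x|\le1]-2\mathbb E|f(t)|.$$
Summed over $I$, the left side is at most $2\sqrt{|I|}+2\sum_I\mathbb E|f|$. The density of $Z(t+1)$ at $x$ is at most $C\Pr[|W(t)-x|\le1]$. Integrate over $x\in S$, and bound the probability at the first epoch of $I$ by one. ∎

Put $\omega=\delta+\tau^{2/3}$ and
$$\Phi=\frac{v_1^2+(r_2-\rho_2(X_2))^2}{\delta}+\frac{(r_2-1)^2}{\omega}+\frac{X_2}{\langle X_2\rangle}+\frac{\tau d_1^-}{\sqrt\delta}.$$
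Here $\langle X_2\rangle\ge1$, since $X_2(t+1)\ge A_2(t)$. Lemma 2 gives $\langle\Phi\rangle\le C$.

*1) Selecting one file.* Let $N=\lfloor1/(5\tau)\rfloor\ge1/(6\tau)$. Call $I=\{t_0+1,\dots,t_0+N\}$ a *sweep* if $\tau X_1^*(t_0)\le20$, a file arrives at $t_0$, and no file arrives during $I$.

Distinct sweeps are disjoint, and they depend only on the file arrivals. By (16) and Markov's inequality, they cover an expected long-run fraction of at least
$$\tfrac12\tau(1-\tau)^NN\ge\tfrac1{15}$$
of the epochs.

Since $\Phi\ge0$, there are a realization of all file arrivals and a sweep $I$ in it such that the conditional expectation of $\Phi$, averaged over $I$, is at most $K/16$. Here $K\ge1$ depends only on the law of $A_2$. From now on we condition on this realization. The variables $A_2(t)$ remain i.i.d. and independent of the past.

During $I$ we have $u_1^*\le e^2+21<29$. Hence $r_1^*<4$ and $Y_1^*\ge1/\tau-4N\ge1/(5\tau)$. By (14), $u_1^*$ decreases by at least $a$ per epoch.

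The function $\sigma(r)=\log(1+Lg(r))$ is 1-Lipschitz. The deterministic numbers $\sigma_t=\sigma(r_1^*(t))$ satisfy
$$0\le\sigma_t\le\log3.8<1.4,\qquad\sigma_t-\sigma_{t+1}\ge\frac{La}{3.8}\ge\frac{L\tau}{5}\qquad(t\in I).\tag{23}$$

*2) Different prices require different backlogs.* Call an epoch of $I$ *good* if $\Phi\le K$ and $X_2>3$. Let $\eta=\sqrt{K\delta}$. If $c_1$ and $\tau_0$ are small, then in a good epoch
$$|\sigma(r_1)-\sigma_t|\le\eta,\qquad|r_2-\rho_2(X_2)|\le\eta,\qquad\tfrac34\le r_2\le\tfrac54,\qquad Y_1>0.\tag{24}$$
The last inequality holds because $\tau d_1^-\le K\sqrt\delta<1/5$.

Set $Z(t)=X_2(t)+\chi\sigma_t/2$, where $\chi=0$ for the weighted type and $\chi=1$ for the exact type. The shift is modeled on Minty's parametrization of a monotone graph [15].

*Claim.* Take good epochs $t<t'$, possibly in different histories, that use the same mode. If $\Delta_\sigma:=\sigma_t-\sigma_{t'}\ge10\eta$, then $Z(t)\ne Z(t')$.

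Suppose that $Z(t)=Z(t')$. Let $x,x'$ be the two stream backlogs and $r,r'$ the two actions.

For the weighted type, $x=x'$. By (5) and (24), the number $\log w(x)-\rho_2(x)$ is within $2\eta$ of both $\sigma_t$ and $\sigma_{t'}$. This contradicts $\Delta_\sigma\ge10\eta$.

For the exact type, $x'-x=\Delta_\sigma/2<3/4$. Put
$$y=x-r_2,\qquad z=x+\sigma(r_1),$$
and define $y',z'$ in the same way. With $r_1$ held fixed, (4) says that $y$ minimizes $e^{z-y}+H_2(y)$ over $[0,x]$. Likewise, $y'$ minimizes $e^{z'-y'}+H_2(y')$ over $[0,x']$.

By (24), both $y$ and $y'$ lie in both intervals. Adding the two optimality inequalities cancels $H_2$ and gives
$$(e^z-e^{z'})(e^{-y}-e^{-y'})\le0.$$
However, (24) and Lemma 1(3) give
$$z-z'\ge\Delta_\sigma/2-2\eta>0,\qquad y'-y\ge\Delta_\sigma/4-2\eta>0.$$
The product is therefore positive, a contradiction. This proves the claim.

*3) Packing.* Cut $I$ into $M=\lfloor N/N'\rfloor$ consecutive blocks of length $N'=\lceil50\eta/(L\tau)\rceil$, discarding the remainder. The hypothesis $\delta\ge L^2\tau^{2/3}$ gives $N'\omega\ge1$. The hypothesis $\delta\le c_1L^2$ gives $N'\le N$ when $c_1$ is small. Consequently,
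$$M\ge\frac{N}{2N'}\ge\frac{cL}{\sqrt\delta}.$$

Let $S_j$ be the set of values of $Z(t)$ over all good epochs $t$ of block $j$ and all histories. It is a Borel image of a Borel set, hence universally measurable. It lies in $[0,(K+1)\langle X_2\rangle]$.

By (23), epochs in distinct nonadjacent blocks have $\Delta_\sigma\ge10\eta$. The claim shows that each point belongs to at most $2n$ of the sets $S_j$. Hence
$$\sum_j|S_j|\le Cn\langle X_2\rangle.\tag{25}$$

The blocks cover at least half of $I$. So in at least half of the blocks, the average of $\mathbb E\Phi$ is at most $K/4$. In each such block,
$$\sum_t\Pr[\Phi(t)\le K]\ge\tfrac34N',\qquad\sum_t\mathbb E|r_2(t)-1|\le N'\sqrt{K\omega}.$$
If $\Phi(t)\le K$, then $Z(t)\in S_j\cup[0,4]$.

Apply Lemma 5 with $f(t)=r_2(t)-1+\chi(\sigma_t-\sigma_{t+1})/2$. By (23), the last term contributes at most one to $\sum_t|f(t)|$. Since $1\le\sqrt{N'}\le N'\sqrt\omega$, we obtain
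$$\tfrac34N'\le1+C(|S_j|+4)N'\sqrt\omega.$$
For small $c_1$ and $\tau_0$, the number $\omega$ is small and $N'$ is large. Hence $|S_j|\ge c/\sqrt\omega$.

Summing over these blocks and using (25) gives $cL/\sqrt{\delta\omega}\le n\langle X_2\rangle$, which is (12).

## Appendix D: Proofs of Theorem 2 and Corollary 1

We may assume that $\Omega$ has finite cost. Let $m_n$ denote the minimum in (13). Direct calculation gives
$$m_n\ge(n^3\tau)^{-1/6}L^2\tau^{2/3}.\tag{26}$$
Set $\delta=c_2m_n$, where $c_2\le c_1$ is a small constant. Once $c_2$ is fixed, (26) ensures $\delta\ge L^2\tau^{2/3}$ for small $\tau_0$.

Suppose that $\Lambda\le\delta$. Combining (10) and (12) gives
$$\frac{L\tau}{n}\le C\sqrt\delta\,(\delta+\tau^{2/3})^{3/2}\le C(\delta^2+\tau\sqrt\delta)\le C(c_2^2+\sqrt{c_2})\frac{L\tau}{n}.$$
The constant $C$ does not depend on $c_2$, so this fails for small $c_2$. Thus $\Lambda>\delta$. By (11) and (26),
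$$\operatorname{gap}(\Omega)\ge\theta(\Omega)-\theta(\Omega^\circ)\ge\delta/2-CL^2\tau^{2/3}\ge\delta/4$$
when $\tau_0$ is small. This proves Theorem 2.

Part 1 of Corollary 1 follows from Theorems 1 and 2. For part 2, (11) gives $\Lambda\le C\gamma$ with $C\ge1$. Apply Lemma 3 with $\delta=C\gamma$ and use $D(\Omega)\ge\langle X_2\rangle$.

## Appendix E: Proof of Theorem 3

We construct two policies of exact type. Both use $h_1=bV_1$ and a convex, continuously differentiable $h_2$. The minimizer of (4) is then unique. It satisfies
$$\partial_kG(r)\ge H_k'(Y_k)\ \text{ if }Y_k>0,\qquad\partial_kG(r)\le H_k'(Y_k)\ \text{ if }r_k>0.\tag{27}$$
Note also that $e^{r_k}\le\partial_kG(r)\le e^{r_1+r_2}$.

In both constructions, $H_k'$ grows at most linearly and $H_k'(y)\ge e^3$ for $\tau y\ge C$. For $h_k=bV_k$, this follows from Lemma 1(2). By (27), $r_1+r_2\ge3$ whenever $\tau(Y_1+Y_2)>2C$. Lemma 4 then bounds each moment of $\tau X_k(t)$ uniformly in $t,L,\tau$. In particular, both policies have finite cost.

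*1) The bound $CL^2$.* Take $h_2=bV_2$, and put $F(r)=(e^{r_1}-e)(e^{r_2}-e)$. We have the identity
$$\tau(X_1+X_2)+G(r)=b\sum_k\big[aX_k+g(r_k)\big]+LF(r)-Lg(1)^2.$$
The policy therefore minimizes $b(\ell_1+\ell_2)+LF$. By (15),
$$\theta(\Omega)-\theta(\Omega^\circ)=b\Lambda+L\langle F(r)-F(r^*)\rangle.\tag{28}$$

Let $\hat r=(\rho_1(X_1),\rho_2(X_2))$ and $\Xi=1+\tau\sum_k(X_k+X_k^*)$. By (27) and Lemma 1(2), the numbers $e^{r_k},e^{\hat r_k},e^{r_k^*}$ are at most $C\Xi$. Hence $|\nabla F|\le C\Xi^2$ on the convex hull of $r,\hat r,r^*$.

Comparing $r$ with $\hat r$ gives
$$\ell_1+\ell_2\le CL\Xi^2|r-\hat r|\le CL\Xi^2\sqrt{\ell_1+\ell_2}.$$
Thus $\Lambda\le CL^2\langle\Xi^4\rangle\le CL^2$. By (9), the last term of (28) is at most $CL\langle\Xi^4\rangle^{1/2}\sqrt\Lambda\le CL^2$. Theorem 1 now gives $\operatorname{gap}(\Omega)\le CL^2$.

*2) The bound $C\sqrt{L\tau}$.* This bound is needed only when $\tau\le L^3$. In that case $\kappa=\sqrt{L\tau}$ satisfies $\tau^{2/3}\le\kappa\le L^2$. Take
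$$h_2(x)=ex-12\log(x+4)+\kappa x^2/2.$$
Then $H_2'(y)\ge\tau y-1$, as required above.

Put $s=1/(X_2+4)$, and compare the minimizer of (4) with the feasible action $(\rho_1(X_1),1-4s)$. This action satisfies
$$G\le bg(\rho_1(X_1))+g(1-4s),\qquad g(1-4s)+4es-g(1)=B(1-4s,1)\le22s^2.$$
Use (18) with $\varepsilon=0$ for flow 2 and Lemma 1(4) for flow 1, and then telescope. This gives
$$\langle\tau X_1+G(r)\rangle+2\langle s^2\rangle\le b\theta_1+g(1)+5\kappa.\tag{29}$$

It remains to bound $\bar x=\langle X_2\rangle$, which is finite. Jensen's inequality gives $H_2'(0)\le e+\kappa-12/5<1$. Together with (27), this shows that in every epoch
$$H_2'(Y_2)\le\partial_2G(r)=1+G(r)-(1-L)g(r_1).$$
The average of the left side is $e+\kappa\bar x-12\langle s\rangle$. By (15), we have $\langle\tau X_1+(1-L)g(r_1)\rangle\ge(1-L)\theta_1$. So (29) bounds the average of the right side by $e+Le\theta_1+5\kappa$. Therefore
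$$\kappa\bar x\le CL+12\langle s^2\rangle^{1/2}.\tag{30}$$

On the other hand, (11) and (16) give $\theta(\Omega)\ge b\theta_1+g(1)-C\kappa$. With (29), this yields $2\langle s^2\rangle\le C\kappa+\tau\bar x$. Substituting into (30),
$$\kappa\bar x\le CL+C\sqrt\kappa+C\sqrt{\tau\bar x}\le CL+\frac{\kappa\bar x}{2}+\frac{C\tau}{\kappa}.$$
Since $\tau/\kappa\le L$, we get $\tau\bar x\le CL\tau/\kappa=C\kappa$.

Finally, (29) and (16) give $\theta(\Omega)\le\theta(\Omega^\circ)+C\kappa$. Theorem 1 then yields $\operatorname{gap}(\Omega)\le C\sqrt{L\tau}$.
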